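\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\supp{\operatorname{supp}}
\def\lk{\operatorname{lk}}
\def\Sol{\operatorname{Sol}}

\begin{document}

\title[Projected Solutions on Nonconvex Sets]{On Projected Solutions for Quasi Equilibrium Problems with Nonconvex Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far convexity of the feasible set can be relaxed if projected solutions are to exist for all quasi equilibrium problems satisfying the other assumptions of Bianchi, Miglierina and Ramazannejad on the data. For each finite simplicial complex $N$ we place the cone over $N$ in a suitable nonsmooth normed space. We prove that all convex problems on this cone which are strongly monotone up to a term of rank $k$ have projected solutions if and only if the $(k+1)$-fold suspension of $N$ has the fixed point property. Consequently, for every $k$ there is a feasible set on which existence holds for rank $k$ and fails for rank $k+1$. We also give two feasible sets on which existence holds without any monotonicity: one has the complex projective plane as a set of nearest points, and the other is not contractible.
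\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a normed space and let $f:X\times X\to\R$ be a bifunction. For $D\subseteq X$, the solutions of the \emph{equilibrium problem} on $D$ (see \cite{BO}) form the set
$$
\Sol(f,D)=\{z\in D:\ f(z,y)\ge0\ \text{ for all } y\in D\}.
$$
Consider now a feasible set $C\subseteq X$ and a constraint map $\Phi:C\rightrightarrows X$ whose values may leave $C$. A \emph{projected solution} of the quasi equilibrium problem $QEP(f,\Phi)$ is a point $x\in C$ such that
$$
x\in P_C(z)\quad\text{for some } z\in\Sol(f,\Phi(x)),
$$
where $P_C$ is the metric projection onto $C$.

The notion is due to Aussel, Sultana and Vetrivel \cite{ASV} for quasi variational inequalities, and to Cotrina and Z\'u\~niga \cite{CZ} for bifunctions. Versions in Banach spaces can be found in \cite{ADMS,CGMS}. Bianchi, Miglierina and Ramazannejad \cite{BMR} allow an arbitrary norm and a nonmonotone bifunction of type $S_+$. They obtain projected solutions as limit points of the iteration $x_{i+1}\in P_C(\Sol(f,\Phi(x_i)))$, provided that it is asymptotically regular. In their conclusions they propose to use fixed point theorems instead, and to weaken the assumptions.

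The assumption we examine is the convexity of $C$, which appears in all the existence theorems for projected solutions known to us. For compact sets in a smooth space it cannot be relaxed at all (Remark \ref{rem:smooth}). For the general norms of \cite{BMR} there is a classical substitute, namely that the values of $P_C$ be acyclic. This is the hypothesis under which Vlasov applied the theorem of Eilenberg and Montgomery \cite{EM} to metric projections (see \cite{Vl,AT}), and the method extends to compositions of acyclic maps \cite{Go}. One may therefore expect acyclicity to be the optimal hypothesis. One may also expect the optimal hypothesis on $C$ to be independent of the monotonicity of $f$.

We show that both expectations are wrong. Our feasible set is the cone $C_N\subseteq\R^n$ over a simplicial complex $N$ on $n$ vertices, and our unit ball is a cube with two opposite corners cut off. We say that a problem has \emph{defect at most $k$} if $f$ is convex in its second variable and strongly monotone up to a quadratic term of rank at most $k$. After adding $n+k$ dimensions to the space, and under the assumptions of \cite{BMR} on $f$ and $\Phi$, we prove (Theorem \ref{th:main}):
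\begin{quote}
\emph{every problem on $C_N$ of defect at most $k$ has a projected solution if and only if the suspension $\Sigma^{k+1}N$ has the fixed point property.}
\end{quote}
This leads to the following examples.
\begin{itemize}
\item In a space of dimension nine there is a polyhedron on which all problems, monotone or not, have projected solutions, although one value of $P_C$ is $\mathbb{CP}^2$ (Corollary \ref{cor:CP}). Existence fails on another polyhedron whose sets of nearest points have the same homology groups (Corollary \ref{cor:homology}).
\item For each $k\ge0$ there is a polyhedron on which existence holds for defect at most $k$ and fails for defect at most $k+1$ (Corollary \ref{cor:hierarchy}).
\end{itemize}
A second construction shows that a set on which all problems have projected solutions need not be contractible (Theorem \ref{th:noncontr}).

The closest earlier example we know of is Tsar'kov's sun in a four-dimensional polyhedral space which meets a ball in a disconnected set \cite{Ts}. The instability of the fixed point property under suspension, and the parity arguments for Lefschetz numbers that we use, are classical (see \cite{Fad,Br}). What is new here is their exact translation into best approximation and equilibrium problems.

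Section 2 fixes the assumptions and lists the topological tools. Section 3 proves the criterion for cones and the existence results. Section 4 constructs quasi variational inequalities without projected solutions and completes the equivalence.

\section{Preliminaries}

Throughout, $X$ is a separable real Banach space and $C\subseteq X$ is nonempty and norm compact, but not necessarily convex. We write $Q=[-1,1]$, with $Q^0$ a single point, and $|\cdot|$ for a Euclidean norm. The space $E\oplus_\infty Y$ carries the norm $\max\{\|u\|,\|y\|\}$, and $E$ is identified with $E\times\{0\}$.

\subsection{Assumptions on the constraint map and the bifunction}

\begin{definition}\label{def:adm}
The problem $QEP(f,\Phi)$ on $C$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item $\Phi$ has nonempty convex values;
\item $\Phi(C)$ is relatively weakly compact;
\item $\Phi$ is lower semicontinuous;
\item the graph of $\Phi$ is weakly closed;
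\end{enumerate}
and
\begin{enumerate}[(a)]
\item $f(z,z)=0$ for $z\in\Phi(C)$;
\item $\{y\in\Phi(x):f(z,y)<0\}$ is convex for $x\in C$ and $z\in\Phi(x)$;
\item $f(\cdot,y)$ is norm upper semicontinuous on $\Phi(C)$ for $y\in\Phi(C)$;
\item $f$ is of type $S_+$: if $z_p\to z$ weakly in $\Phi(C)$ and $\liminf f(z_p,z)\ge0$, then $z_p\to z$ in norm;
\item for some $H$, $|f(z,y)-f(z,y')|\le H\|y-y'\|$ for all $z,y,y'\in\Phi(C)$.
\end{enumerate}
\end{definition}

For compact $C$ these are the assumptions on $f$ and $\Phi$ in \cite[Theorem 3.1]{BMR}, except that (b) is required only on each $\Phi(x)$, which is weaker. The next definition measures how far $f$ is from being strongly monotone.

\begin{definition}
An admissible problem has \emph{defect at most $k$} if $f(z,\cdot)$ is convex on $\Phi(x)$ whenever $z\in\Phi(x)$, and there are $m>0$ and a bounded linear map $\Lambda:X\to\R^k$ such that
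\begin{equation}\label{eq:defect}
f(z,y)+f(y,z)\le-m\|z-y\|^2+|\Lambda(z-y)|^2\qquad\text{for all } z,y\in\Phi(C).
\end{equation}
\end{definition}

\subsection{Metric projection and Fan's property}

As usual, $P_C(z)=\{x\in C:\|z-x\|=d(z,C)\}$.

\begin{definition}
Let $k\ge0$. The set $C$ has \emph{property $(F_k)$} in $X$ if, for all continuous maps $G:C\times Q^k\to X$ and $g:C\times Q^k\to Q^k$, there is $(x,\xi)$ with
$$
x\in P_C(G(x,\xi)),\qquad \xi=g(x,\xi).
$$
\end{definition}

Property $(F_0)$ is the conclusion of Fan's best approximation theorem \cite{Fan}. We shall use three simple facts.
\begin{itemize}
\item The cube $Q^k$ may be replaced by any space homeomorphic to it.
\item A pair $(G,g)$ violates $(F_k)$ exactly when the continuous function $\|G-x\|-d(G,C)+|\xi-g|$ is positive on $C\times Q^k$. Hence a violation persists under small uniform perturbations.
\item If $C$ has $(F_k)$ in $E$, then it has $(F_k)$ in $E\oplus_\infty Y$, because $P_C(u)\subseteq P_C((u,y))$.
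\end{itemize}

\begin{remark}\label{rem:smooth}
In a smooth space, $(F_0)$ implies convexity, by a standard argument from the theory of suns (see \cite{Vl}). Suppose that $y\in\operatorname{conv}C\setminus C$. Apply $(F_0)$ to $G(x)=x+\lambda(y-x)$ and let $\lambda\to\infty$. A limit point $x$ of the solutions satisfies $x\in P_C(x+t(y-x))$ for all $t\ge0$. The norming functional $x^*$ of $y-x$ then satisfies $\langle x^*,c-x\rangle\le0$ for $c\in C$. This inequality extends to $c=y$, which is absurd.

If $G$ violates $(F_0)$, then $\Phi(x)=\{G(x)\}$ and $f=0$ form an admissible problem without projected solutions. So in a smooth space convexity of $C$ is necessary for all admissible problems to have projected solutions.
\end{remark}

\subsection{Fixed points and suspensions}

For $u\in\R^n$ put $\sigma(u)=u_1+\dots+u_n$, and let $\one=(1,\dots,1)$. A simplicial complex $N$ with vertices in $\{1,\dots,n\}$ is identified with the polyhedron
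$$
\{w\in\R^n:\ w\ge0,\ \sigma(w)=1,\ \supp w\text{ is a face of }N\},
$$
which we assume to be nonempty. For $d\ge1$, the \emph{$d$-fold suspension} $\Sigma^dN$ is obtained from $N\times Q^d$ by collapsing $N\times\{\theta\}$ to a point for each $\theta\in\partial Q^d$. Its points are written $[w,\theta]$. It is the join of $N$ with the sphere $S^{d-1}$. A space has the \emph{fixed point property} if each of its continuous self-maps has a fixed point.

\begin{theorem}[\cite{EM}]\label{th:EM}
Let $D$ be a nonempty compact convex set of finite dimension. An upper semicontinuous map $D\rightrightarrows D$ whose values are nonempty compact $\mathbb Q$-acyclic polyhedra has a fixed point.
\end{theorem}

\begin{theorem}[\cite{Ji}]\label{th:Jiang}
Let $D$ be a compact simply connected polyhedron of dimension at least three, without local separating points. Every self-map of $D$ with Lefschetz number zero is homotopic to a map without fixed points.
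\end{theorem}

\begin{remark}\label{rem:wedge}
Suppose that $N$ is connected and that $\Sigma^dN$ is homotopy equivalent to $S^a\vee S^b$ with $a,b\ge3$. Then $\Sigma^dN$ does not have the fixed point property. Indeed, the link of each point of $\Sigma^dN$ is $N$ or a join of two nonempty spaces, so it is connected and there are no local separating points. Collapsing one sphere and applying the antipodal map to the other gives a map with Lefschetz number zero, and Theorem \ref{th:Jiang} applies.
\end{remark}

\begin{theorem}[\cite{Ad,Ja}]\label{th:James}
Let $q>7$ be odd. The Whitehead square $[\iota_q,\iota_q]\in\pi_{2q-1}(S^q)$ has order two, and its suspension is zero. If $S^q$ carries $d$ pointwise independent tangent vector fields, then $[\iota_q,\iota_q]$ is a $d$-fold suspension.
\end{theorem}

\section{Projected solutions for quasi equilibrium problems on nonconvex sets}

We first show that the properties $(F_k)$ give projected solutions.

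\begin{proposition}\label{pr:exist}
\begin{enumerate}[(1)]
\item If $C$ has $(F_k)$ for all $k$, then every admissible problem on $C$ has a projected solution.
\item If $C$ has $(F_k)$ for a given $k$, then every admissible problem on $C$ of defect at most $k$ has a projected solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the following observation. Suppose that $x_p\to x$ in $C$, that $z_p\in\Phi(x_p)$, and that
\begin{equation}\label{eq:liminf}
\liminf_{p\to\infty}f(z_p,y)\ge0\qquad\text{for all } y\in\Phi(x).
\end{equation}
Then a subsequence of $\{z_p\}$ converges in norm to a point of $\Sol(f,\Phi(x))$. Indeed, by (ii) and (iv) a subsequence converges weakly to some $z\in\Phi(x)$. By \eqref{eq:liminf} with $y=z$ and by (d), it converges in norm. Then (c) gives $z\in\Sol(f,\Phi(x))$.

(1) A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a separable Banach space has a sequence of continuous selections which is dense in each value \cite[Lemma 5.2]{Mi}. Let $s_1,s_2,\dots$ be such a sequence for $\Phi$.

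Fix $p$. Let $\Delta$ be the standard simplex in $\R^p$, and put $G(x,\lambda)=\sum_{i\le p}\lambda_is_i(x)$ on $C\times\Delta$. By (c) and (e), the set where $f(G(x,\lambda),s_i(x))<0$ is open. Choose a continuous function $\alpha_i\ge0$ which is positive exactly on this set. As in Nash's proof \cite{Na}, define $g:C\times\Delta\to\Delta$ by
$$
g_i=\frac{\lambda_i+\alpha_i}{1+\sum_{j\le p}\alpha_j}.
$$
By $(F_{p-1})$ there is $(x_p,\lambda)$ with $\lambda=g(x_p,\lambda)$ and $x_p\in P_C(z_p)$, where $z_p=G(x_p,\lambda)$. At this point $\alpha_i=\lambda_i\sum_j\alpha_j$. If the sum were positive, then $f(z_p,s_i(x_p))<0$ whenever $\lambda_i>0$, and (b) would give $f(z_p,z_p)<0$. Hence $f(z_p,s_i(x_p))\ge0$ for all $i\le p$.

Pass to a subsequence with $x_p\to x$. For $y\in\Phi(x)$ and $p\ge i$ we have $f(z_p,y)\ge-H\|s_i(x_p)-y\|$. Since the points $s_i(x)$ are dense in $\Phi(x)$, \eqref{eq:liminf} holds. So, along a subsequence, $z_p\to z\in\Sol(f,\Phi(x))$, and $x\in P_C(z)$ by continuity of the distance.

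(2) Let $Q'\subseteq\R^k$ be a cube containing $\Lambda(\Phi(C))$. For $\xi\in Q'$ put
$$
f_\xi(z,y)=f(z,y)+\langle\Lambda z-\xi,\Lambda(y-z)\rangle.
$$
This bifunction satisfies (a)--(e), because the added term is affine in $y$ and $\Lambda$ has finite rank. By \eqref{eq:defect} it is strongly monotone. A one-point set has all the properties $(F_k)$ by Brouwer's theorem, so part (1) applied to $\{x\}$ shows that $\Sol(f_\xi,\Phi(x))\ne\emptyset$. By strong monotonicity this set consists of a single point $G(x,\xi)$.

We check that $G$ is continuous. Let $(x_p,\xi_p)\to(x,\xi)$ and $z_p=G(x_p,\xi_p)$. Given $y\in\Phi(x)$, choose $y_p\in\Phi(x_p)$ with $y_p\to y$. Then $f_{\xi_p}(z_p,y_p)\ge0$ and $f_{\xi_p}(z_p,y_p)-f_\xi(z_p,y)\to0$. Thus \eqref{eq:liminf} holds for $f_\xi$, and the observation, applied to every subsequence, gives $z_p\to G(x,\xi)$.

By $(F_k)$ with $g=\Lambda G$, there is $(x,\xi)$ such that $z=G(x,\xi)$ satisfies $x\in P_C(z)$ and $\Lambda z=\xi$. Then $f_\xi(z,\cdot)=f(z,\cdot)$, so $x$ is a projected solution.
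\end{proof}

We now introduce the main construction. For $n\ge2$, let $E_n$ be $\R^n$ with the norm
$$
\|u\|=\max_{0\le j\le n}|u_j|,\qquad\text{where } u_0:=\frac{\sigma(u)}{n-1}.
$$
The symbol $u_0$ is only an abbreviation: supports and scalar products refer to the indices $1,\dots,n$. For $v\ne0$ we have
\begin{equation}\label{eq:corner}
v_0=\pm\|v\|\quad\Longrightarrow\quad v_j\ne\mp\|v\|\quad(1\le j\le n),
\end{equation}
since otherwise $\pm\sigma(v)\le(n-2)\|v\|$. For a complex $N$ with vertices in $\{1,\dots,n\}$, our feasible set is the compact star-shaped polyhedron
$$
C_N=\{hw:\ 0\le h\le1,\ w\in N\}.
$$

\begin{theorem}\label{th:cone}
For every $k\ge0$, the set $C_N$ has property $(F_k)$ in $E_n$ if and only if $\Sigma^{k+1}N$ has the fixed point property.
\end{theorem}

\begin{proof}
Put $C=C_N$, $d=k+1$ and $W=N\times Q^d$. We write the points of $W$ as $(w,\theta)=(w,s,\xi)$, with $s\in Q$ and $\xi\in Q^k$, and we set
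$$
h=\frac{1+s}2,\qquad x=hw.
$$
The map $(w,s,\xi)\mapsto(x,\xi)$ is a quotient map of $W$ onto $C\times Q^k$, which forgets $w$ when $s=-1$. Both implications use the following condition on a vector $v\ne0$ and points $x,c\in C$:
\begin{equation}\label{eq:descent}
v_j=\|v\|\ \Rightarrow\ c_j>x_j,\qquad v_j=-\|v\|\ \Rightarrow\ c_j<x_j\qquad(0\le j\le n).
\end{equation}

\emph{Sufficiency.} Suppose that $(G,g)$ violates $(F_k)$. We construct a self-map of $\Sigma^dN$ without fixed points. After a small perturbation, we may assume that $g$ takes values in the open cube. Regard $v=G(x,\xi)-x$ and $g$ as functions on $W$, and let $Z\subseteq W$ be the compact set where $g=\xi$. At each point of $Z$ there is $c\in C$ with $\|v-(c-x)\|<\|v\|$. Hence $v\neq0$ and \eqref{eq:descent} holds.

Consider the closed subsets of $Z$ given by
\begin{align*}
A&=Z\cap\{s=-1\ \text{ or }\ v_0=\|v\|\ \text{ or }\ \langle w,v\rangle=\|v\|\},\\
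B&=Z\cap\{s=1\ \text{ or }\ v_j=-\|v\|\text{ for some }0\le j\le n\}.
\end{align*}
Note that $\langle w,v\rangle\le\|v\|$, with equality exactly when $v_j=\|v\|$ for all $j\in\supp w$. We claim that no point of $B$ lies in $A$.
\begin{itemize}
\item If $s=1$, then $\sigma(x)=1\ge\sigma(c)$. So neither $c_0>x_0$, nor $c_j>x_j$ for all $j\in\supp w$, is possible. By \eqref{eq:descent}, the point is not in $A$.
\item If $v_j=-\|v\|$, then $x_j>c_j\ge0$, so $s\ne-1$. When $j=0$, we have $v_0\ne\|v\|$, and $\langle w,v\rangle<\|v\|$ by \eqref{eq:corner}. When $j\ge1$, we have $v_0\ne\|v\|$ by \eqref{eq:corner}, and $\langle w,v\rangle<\|v\|$ because $j\in\supp w$.
\end{itemize}
It follows that $A\cup\{s=-1\}$ and $B\cup\{s=1\}$ are disjoint closed subsets of $W$. Let $\chi:W\to Q$ be a continuous function equal to $-1$ on the first and to $1$ on the second. Define
$$
\zeta=(\chi,\ \xi-g):W\to\R^d,\qquad M=\zeta^{-1}(0)\subseteq Z\setminus(A\cup B).
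$$

At a point of $M$ we have $\langle w,v\rangle<\|v\|$, and the norm of $v$ is attained only at indices $j\ge1$ with $v_j=\|v\|$. By \eqref{eq:descent} these indices lie in $\supp c$, so they form a nonempty face of $N$. Since $M$ is compact, there is $\eta>0$ such that, everywhere on $M$,
$$
\langle w,v\rangle\le\|v\|-\eta\qquad\text{and}\qquad\{j\ge1:v_j>\|v\|-\eta\}\text{ is a face of }N.
$$
(If the second assertion failed for a sequence $\eta\to0$, then at a limit point $v_j=\|v\|$ would hold for all $j$ in some non-face.) Normalizing the vector with coordinates $(v_j-\|v\|+\eta)^+$, $1\le j\le n$, we obtain a continuous map $\varphi:M\to N$. It satisfies $\langle\varphi,v\rangle>\|v\|-\eta$, and therefore
\begin{equation}\label{eq:move}
\varphi(w,\theta)\ne w.
\end{equation}

If $\theta_i=\pm1$, then $\pm\zeta_i(w,\theta)>0$. Hence the formula
$$
\zeta(w,\theta)=(1-t)\,\zeta\Big(w,\frac{\theta}{1+t}\Big)+t\theta\qquad\text{for }|\theta|_\infty=1+t,\ 0\le t\le1,
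$$
extends $\zeta$ to $N\times[-2,2]^d$ without creating new zeros, and $\zeta(w,\theta)=\theta$ when $|\theta|_\infty=2$. Since $N$ is an absolute neighbourhood retract, $\varphi$ extends to a neighbourhood $U$ of $M$ on which \eqref{eq:move} still holds. Choose $\kappa\in(0,1)$ with $\{|\zeta|_\infty\le\kappa\}\subseteq U$. Using the cube $[-2,2]^d$ in the definition of $\Sigma^dN$, put
$$
\Psi[w,\theta]=\left[\varphi(w,\theta),\ \frac{-2\,\zeta(w,\theta)}{\max\{\kappa,|\zeta(w,\theta)|_\infty\}}\right].
$$
Where $|\zeta|_\infty\ge\kappa$, the second entry lies on the boundary of the cube, so the first entry is not needed. If $\theta$ is on the boundary, the second entry is $-\theta$. Thus $\Psi$ is a well-defined continuous self-map of $\Sigma^dN$, and it has no fixed point with $\theta$ on the boundary. A fixed point with $\theta$ in the interior would satisfy $|\zeta|_\infty<\kappa$ and $\varphi(w,\theta)=w$, contrary to \eqref{eq:move}.

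\emph{Necessity.} Let $\Psi[w,s,\xi]=[w',s',\xi']$ be a continuous self-map of $\Sigma^dN$ without fixed points. The functions $s'$ and $\xi'$ are continuous on $W$, while $w'$ is defined and continuous on the open set where $(s',\xi')\notin\partial Q^d$. When $s=-1$, the value $\xi'$ does not depend on $w$. So $\xi'=g(x,\xi)$ for a continuous map $g:C\times Q^k\to Q^k$.

Let $Z=\{\xi'=\xi\}\subseteq W$. At a point of $Z$ with $s'=s$, the absence of fixed points gives $(s,\xi)\notin\partial Q^d$ and $w'\ne w$. By compactness there is $\varepsilon>0$ such that, on $Z\cap\{|s'-s|\le\varepsilon\}$, we have $|s|<1$, the point $w'$ is defined, and $w'\ne w$. On $Z$ put
$$
t=\max\Big\{-1,\min\Big\{1,\frac{s'-s}{\varepsilon}\Big\}\Big\},\qquad
v=\begin{cases}(1-t)(w'-w)+t\one&\text{if } t\ge0,\\ (1+t)w'-w&\text{if } t\le0.\end{cases}
$$
For $t=\pm1$ the formula does not involve $w'$, and $v$ is continuous on $Z$. If $s=1$ then $t=-1$. If $s=-1$ then $t=1$ and $v=\one$. Hence $v$ descends to a continuous function on the compact set $Z'=\{(x,\xi):g(x,\xi)=\xi\}$.

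We check that, at each point of $Z$, $v\ne0$ and some $c\in C$ satisfies \eqref{eq:descent}.
\begin{itemize}
\item Let $t\le0$. Then $h>0$, and $v\ne0$ because either $\sigma(v)=t<0$ or $v=w'-w$. The point $c=x+hv=h(1+t)w'$ lies in $C$ and satisfies \eqref{eq:descent}.
\item Let $0<t<1$. Then $0<h<1$ and $v_0>0$. Take $c=h'w'$ with $h'$ slightly larger than $h$, so that $c_0>x_0$. If $j\ge1$ and $v_j=\|v\|$, then $j$ maximizes $w'_j-w_j$. This maximum is positive, so $c_j>x_j$. If $v_j=-\|v\|$, then $w'_j<w_j$, so $c_j<x_j$ for $h'$ close to $h$.
\item Let $t=1$. Then $h<1$ and $v=\one$, whose norm is attained only at $j=0$. Take $c=w$.
\end{itemize}
By \eqref{eq:descent}, $\|\lambda v-(c-x)\|<\lambda\|v\|$ for large $\lambda$. The relatively open sets
$$
\{(x,\xi)\in Z':\ d(x+\lambda v,C)<\lambda\|v\|\},\qquad\lambda>0,
$$
therefore cover $Z'$. They increase with $\lambda$, so one of them equals $Z'$. For this $\lambda$, extend $x+\lambda v$ from $Z'$ to a continuous map $G:C\times Q^k\to E_n$. The pair $(G,g)$ violates $(F_k)$.
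\end{proof}

To compare this criterion with acyclicity, we describe the metric projection onto $C_N$.

\begin{proposition}\label{pr:balls}
We have $P_{C_N}(\one)=N$. Every value of $P_{C_N}$ in $E_n$ is star-shaped or homotopy equivalent to $N$.
\end{proposition}

\begin{proof}
For $c\in C_N$ we have $\|\one-c\|=(n-\sigma(c))/(n-1)$, which gives the first assertion.

Let $D$ be a nonempty intersection of $C_N$ with a closed ball of centre $y$ and radius $r$. Put $a=y-r\one$ and $\beta=\sigma(a)+r$. The ball is given by
$$
a_j\le u_j\le a_j+2r\quad(1\le j\le n),\qquad\beta\le\sigma(u)\le\beta+2(n-1)r.
$$
Suppose that $a_i>0$ for some $i\geq 1$, and let $u^*=a^++(\beta-\sigma(a^+))^+e_i$, where $e_i$ is the $i$-th unit vector. Every $u\in D$ satisfies $\supp u^*\subseteq\supp u$ and $\beta\le\sigma(u^*)\le\sigma(u)$. Since $\beta-\sigma(a^+)\le r$, it follows that $u^*\in D$ and that $D$ is star-shaped about $u^*$. If $a\le0$ and $\beta\le0$, then $D$ is star-shaped about $0$. If $a\le0$ and $\beta>0$, then $a_j+2r\ge\beta$ for $1\le j\le n$. In this case $\beta N\subseteq D$, and $D$ deformation retracts radially onto $\beta N$.
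\end{proof}

\begin{corollary}\label{cor:CP}
Let $N$ be the nine-vertex triangulation of $\mathbb{CP}^2$ \cite{KB}. Every admissible problem on $C_N\subseteq E_9$ has a projected solution, although $P_{C_N}(\one)$ is not acyclic over any field.
\end{corollary}

\begin{proof}
A self-map of $\Sigma^d\mathbb{CP}^2$ acts on the integral cohomology in degrees $d+2$ and $d+4$ by integers $a$ and $b$. The Steenrod square $Sq^2$ is an isomorphism between the corresponding groups mod $2$, so $a\equiv b\pmod 2$. The Lefschetz number $1+(-1)^d(a+b)$ is therefore odd. Thus all the suspensions have the fixed point property, and we apply Theorem \ref{th:cone} and Proposition \ref{pr:exist}.
\end{proof}

\begin{remark}
In this example $P_{C_N}$ does not even contain a composition of upper semicontinuous maps with nonempty compact values that are acyclic over a fixed field. Indeed, let $D$ be the union of the segments joining $\one$ to the points of $N$. Then $P_{C_N}(D)\subseteq N$, and $P_{C_N}$ is the identity on $N$. By the Vietoris--Begle theorem (see \cite{Go}), such a composition would give a left inverse of the map induced in homology by the inclusion $N\subseteq D$. This is impossible, since $D$ is contractible.
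\end{remark}

\begin{corollary}\label{cor:homology}
If $N'$ triangulates $S^2\vee S^4$, then some problem of defect zero on $C_{N'}$ has no projected solution. The homology groups that occur among the values of $P_{C_{N'}}$ are the same as in Corollary \ref{cor:CP}.
\end{corollary}

\begin{proof}
By Remark \ref{rem:wedge} and Theorem \ref{th:cone}, some map $G$ violates $(F_0)$. Take $\Phi(x)=\{G(x)\}$ and $f(z,y)=\langle z,y-z\rangle$. The last assertion follows from Proposition \ref{pr:balls}.
\end{proof}

Cones are contractible. We end this section with a different construction, which shows that contractibility is not necessary either.

\begin{theorem}\label{th:noncontr}
There is a compact polyhedron $C$, in a polyhedral normed space of dimension $1295$, which is not contractible and on which every admissible problem has a projected solution.
\end{theorem}

\begin{proof}
\emph{Step 1: a complex with many acyclic links.} For a complex $K$ on a ground set $V$, let $\mu(K)$ be the largest value of $|V\setminus\tau|$ over the faces $\tau$ whose link $\lk_K\tau$ is not $\mathbb Q$-acyclic. The empty face is included, and the complex $\{\emptyset\}$ is not acyclic. Let $R$ be the triangulation of the real projective plane on a set $J$ of six vertices. It is $\mathbb Q$-acyclic, so $\mu(R)\le5$, but its reduced homology mod $2$ is nonzero.

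We amplify the ratio $5/6$ by composing complexes. Given complexes $L_i$, $i\in V$, on disjoint nonempty ground sets, let $K[L_i:i\in V]$ consist of the sets $\tau=\bigsqcup_i\tau_i$ with $\{i:\tau_i\notin L_i\}\in K$. Ayzenberg \cite{Ay} proved that this complex is homotopy equivalent to the join of $K$ and all the $L_i$. By the K\"unneth formula, it is acyclic over a field exactly when one of these complexes is. We write $K[R]$ when all the $L_i$ are copies of $R$.

Let $\tau\in K[R]$ and $I=\{i:\tau_i\notin R\}$. Directly from the definition, the link of $\tau$ is the join of the full simplex on $\bigsqcup_{i\in I}(J\setminus\tau_i)$ with
$$
(\lk_KI)[\lk_R\tau_i:i\notin I].
$$
Suppose that this link is not $\mathbb Q$-acyclic. Then $\tau_i=J$ for $i\in I$, and none of the complexes $\lk_KI$ and $\lk_R\tau_i$, $i\notin I$, is $\mathbb Q$-acyclic. So the complement of $\tau$ has at most $5|V\setminus I|\le5\mu(K)$ elements. Thus $\mu(K[R])\le5\mu(K)$.

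Put $K_1=R$, $K_{j+1}=K_j[R]$ and $K=K_4$. The ground set $V$ of $K$ has $n=6^4=1296$ elements, the reduced homology of $K$ mod $2$ is nonzero, and
$$
\mu(K)\le5^4=625<n/2.
$$

\emph{Step 2: intersections with balls.} Give the hyperplane $\{\sigma=1\}\subseteq\R^n$ the maximum metric. After a translation it is a normed space of dimension $1295$. Let $C$ be the polyhedron of $K$, which is not contractible. We claim that $C\cap B$ is $\mathbb Q$-acyclic for every closed ball $B$ that meets $C$.

Let $y$ and $r$ be the centre and the radius of $B$, and put
$$
D_\tau=\{u\in B:u\ge0,\ \supp u\subseteq\tau\},\qquad\mathcal P=\{\tau\in K:D_\tau\ne\emptyset\}.
$$
The family $\mathcal P$ is closed under passing to larger faces of $K$. The polytopes $D_\tau$, $\tau\in\mathcal P$, cover $C\cap B$, and the cones $\{\rho\in\mathcal P:\rho\subseteq\tau\}$, $\tau\in\mathcal P$, cover the order complex of $\mathcal P$. In both covers, the members indexed by $\tau_1,\dots,\tau_l$ meet exactly when $\bigcap\tau_i\in\mathcal P$, and their intersection is then contractible. By the nerve theorem (see \cite{Bj}), $C\cap B$ is homotopy equivalent to the order complex of $\mathcal P$.

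Let $I=\{j:y_j>r\}$ and $\mathcal P'=\{\tau\in K:\tau\supseteq I\}$. Then $\mathcal P\subseteq\mathcal P'$, and the order complex of $\mathcal P'$ is a cone, since $I$ is the least element of $\mathcal P'$. As $B$ meets $C$, we have $y_j\ge-r$ for all $j$ and $\sum_j(y_j-r)^+\le1$. For $\tau\in\mathcal P'$, the set $D_\tau$ is the intersection of $\{\sigma=1\}$ with the box
$$
(y_j-r)^+\le u_j\le y_j+r\quad(j\in\tau),\qquad u_j=0\quad(j\notin\tau).
$$
On this box the minimum of $\sigma$ is at most $1$, and the maximum is
$$
1-\sum_{j\notin\tau}y_j+r|\tau|\ \ge\ 1+r\big(|\tau|-|V\setminus\tau|\big).
$$
Hence each $\tau\in\mathcal P'\setminus\mathcal P$ satisfies $|V\setminus\tau|>n/2>\mu(K)$, and so $\lk_K\tau$ is $\mathbb Q$-acyclic.

Now delete the elements of $\mathcal P'\setminus\mathcal P$ one at a time, in order of increasing cardinality. When $\tau$ is deleted, nothing below it remains and nothing above it has been removed. Its link in the current order complex is thus the barycentric subdivision of $\lk_K\tau$. By the Mayer--Vietoris sequence, the deletion does not change the rational homology. This proves the claim.

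\emph{Step 3: existence.} Let $G,g$ be as in $(F_k)$, and extend them continuously to $\operatorname{conv}C\times Q^k$, keeping the values of $g$ in $Q^k$. By Step 2, Theorem \ref{th:EM} applies to the map
$$
(x,\xi)\mapsto P_C(G(x,\xi))\times\{g(x,\xi)\}.
$$
Its fixed points lie in $C\times Q^k$. Thus $C$ has $(F_k)$ for all $k$, and Proposition \ref{pr:exist} completes the proof.
\end{proof}

\section{Quasi variational inequalities}

For $T:X\to X^*$, the quasi variational inequality $QVI(T,\Phi)$ is the problem $QEP(f,\Phi)$ with $f(z,y)=\langle Tz,y-z\rangle$. We show that these problems already give the converse of Proposition \ref{pr:exist}. The examples below satisfy the assumptions on $T$ and $\Phi$ in \cite[Theorem 4.3]{BMR}.

\begin{proposition}\label{pr:converse}
Let $E$ be a normed space of dimension $n$, and let $C\subseteq E$ be a nonempty compact set without property $(F_k)$. Let $X=E\oplus_\infty Y$ with $\dim Y\ge n+k$. Then there is an admissible problem $QVI(T,\Phi)$ on $C$, of defect at most $k$ and with $T$ and $\Phi$ Lipschitz, which has no projected solution.
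\end{proposition}

\begin{proof}
Fix a Euclidean structure on $E$, and let $(G,g)$ violate $(F_k)$. By approximation we may assume that $G$ and $g$ are defined on $E\times\R^k$ and are $\ell$-Lipschitz for the Euclidean norms, with $g$ taking values in $Q^k$. There is $\delta>0$ such that, on $C\times Q^k$,
\begin{equation}\label{eq:gap}
\xi=g(x,\xi)\quad\Longrightarrow\quad\|G(x,\xi)-x\|\ge d(G(x,\xi),C)+\delta.
\end{equation}
Choose a linear injection $\iota:E\times\R^k\to Y$ with $\|\iota(x,\xi)\|<\delta$ on $C\times Q^k$. Choose also a bounded linear map $\pi:X\to E\times E\times\R^k$ with $\pi(u,\iota(x,\xi))=(u,x,\xi)$, and a closed ball $B\subseteq E$ containing $G(C\times Q^k)$. Define
\begin{align*}
\Phi(x)&=\{(u,\iota(x,\xi)):\ u\in B,\ \xi\in Q^k\},\\
T_0(u,x,\xi)&=\big(u-G(x,\xi),\ (\ell^2+\tfrac12)x,\ \xi-g(x,\xi)\big),\qquad T=\pi^*T_0\pi.
\end{align*}
Both $T$ and $\Phi$ are Lipschitz, and $\Phi(C)$ is a compact subset of a finite-dimensional subspace. Hence the problem is admissible.

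Let $z,y\in\Phi(C)$, and write $\pi(z-y)=(\hat u,\hat x,\hat\xi)$ and $\rho^2=|\hat x|^2+|\hat\xi|^2$. Then
\begin{align*}
\langle Tz-Ty,z-y\rangle&\ge|\hat u|^2+(\ell^2+\tfrac12)|\hat x|^2+|\hat\xi|^2-\ell\rho\,(|\hat u|+|\hat\xi|)\\
&\ge\tfrac12\big(|\hat u|^2+|\hat x|^2+|\hat\xi|^2\big)-\ell^2|\hat\xi|^2.
\end{align*}
Since $\pi$ is injective on the span of $\Phi(C)$, this gives \eqref{eq:defect}, with $\Lambda$ equal to $\ell$ times the last component of $\pi$.

Finally, let $z=(u,\iota(x,\xi))$ solve the variational inequality on $\Phi(x)$. Testing with the point $(G(x,\xi),\iota(x,g(x,\xi)))$ gives $u=G(x,\xi)$ and $\xi=g(x,\xi)$. By \eqref{eq:gap},
$$
\|z-x\|\ge d(u,C)+\delta>\max\{d(u,C),\|\iota(x,\xi)\|\}=d(z,C).
$$
So $x\notin P_C(z)$.
\end{proof}

\begin{remark}
For these problems the map $x\mapsto P_C(\Sol(f,\Phi(x)))$ has a compact graph which misses the diagonal. Hence the steps $\|x_i-x_{i+1}\|$ of the algorithm in \cite{BMR} are bounded below by a positive constant, for every starting point and every sequence of choices.
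\end{remark}

Combining Theorem \ref{th:cone} with Propositions \ref{pr:exist} and \ref{pr:converse}, we obtain the equivalence announced in the Introduction.

\begin{theorem}\label{th:main}
Let $N$ be a nonempty simplicial complex with vertices in $\{1,\dots,n\}$, where $n\ge2$. Let $Y$ be a separable Banach space, and regard $C_N$ as a subset of $X=E_n\oplus_\infty Y$.
\begin{enumerate}[(1)]
\item Let $k\geq 0$ and $\dim Y\ge n+k$. Every admissible problem on $C_N$ of defect at most $k$ has a projected solution if and only if $\Sigma^{k+1}N$ has the fixed point property.
\item Let $\dim Y=\infty$. Every admissible problem on $C_N$ has a projected solution if and only if $\Sigma^dN$ has the fixed point property for all $d\ge1$.
\end{enumerate}
The ``if'' parts hold with no restriction on $\dim Y$.
\end{theorem}

The conditions in (1) are different for different values of $k$.

\begin{corollary}\label{cor:hierarchy}
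For every $k\ge0$ there are a finite-dimensional normed space $X$ and a compact star-shaped polyhedron $C\subseteq X$ such that
\begin{enumerate}[(1)]
\item every admissible problem on $C$ of defect at most $k$ has a projected solution;
\item some admissible quasi variational inequality on $C$, with Lipschitz data and defect at most $k+1$, has none.
\end{enumerate}
Such a polyhedron also exists in a suitable renorming of any infinite-dimensional separable Banach space.
\end{corollary}

\begin{proof}
Let $q=2^{k+4}-1$. By the Radon--Hurwitz construction, $S^q$ carries at least $k+1$ independent vector fields. By Theorem \ref{th:James}, $[\iota_q,\iota_q]$ is the $(k+1)$-fold suspension of a map $\gamma:S^{2q-k-2}\to S^{q-k-1}$. Let $N$ be a finite simplicial complex, with $n$ vertices, which is homotopy equivalent to the mapping cone of $\gamma$. Then $N$ is connected, and
$$
\Sigma^{k+1}N\simeq D:=S^q\cup_{[\iota_q,\iota_q]}e^{2q},\qquad\Sigma^{k+2}N\simeq S^{q+1}\vee S^{2q+1}.
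$$
By Remark \ref{rem:wedge}, $\Sigma^{k+2}N$ does not have the fixed point property.

Consider a cellular self-map of $D$, of degree $a$ on $S^q$ and of degree $b$ on the top cell. By the relative Hurewicz theorem, it acts on $\pi_{2q}(D,S^q)\cong\mathbb Z$ as multiplication by $b$. Taking boundaries, we get
$$
b[\iota_q,\iota_q]=[a\iota_q,a\iota_q]=a^2[\iota_q,\iota_q].
$$
Since $[\iota_q,\iota_q]$ has order two, $a\equiv b\pmod2$, and the Lefschetz number $1-a+b$ is odd. Hence $\Sigma^{k+1}N$ has the fixed point property.

Theorem \ref{th:main} now gives (1) and (2) for $C=C_N$ whenever $\dim Y\ge n+k+1$. For the last assertion, take for $Y$ a closed subspace of codimension $n$ of the given space, which is then isomorphic to $E_n\oplus_\infty Y$.
\end{proof}

\section{Conclusions}

For compact sets in smooth spaces, the convexity assumption of \cite{BMR} is necessary if all admissible problems are to have projected solutions. For general norms, neither acyclicity of the sets of nearest points nor contractibility of the feasible set is necessary. The optimal hypothesis cannot be read from the homology groups of the sets of nearest points, and it becomes strictly stronger with each additional direction in which monotonicity may fail.

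Our exact criterion concerns the cones $C_N$. We do not have a comparable description of the properties $(F_k)$ for arbitrary compact sets. We also do not know the least dimensions in which the phenomena of Corollary \ref{cor:CP} and Theorem \ref{th:noncontr} occur.

\end{document}
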